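\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[square]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}(m)}

\begin{document}
\title{Random Tie-breaking with Expected Utility\\ Has No Finite First-Order Axiomatization on Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When ties are broken uniformly at random, an expected utility maximizer ranks sets of alternatives by their average utility. Fix any finite list of first-order axioms about alternatives and sets, and give $m$ alternatives independent standard normal utilities. We prove that, with probability tending to one, the resulting ranking contains exponentially many pairs of consecutive sets that can be reversed in any combination without changing the truth value of any axiom on the list. Thus no finite list of such axioms is necessary and sufficient for expected utility, and every sufficient list fails for almost all utilities. The proof rests on a new switching lemma for constant-depth circuits.
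\end{abstract}

\section{Introduction}
Let $C=\{1,\ldots,m\}$ be a set of alternatives, and suppose that an agent compares nonempty sets $X\subseteq C$ of tied winners. She knows that the final outcome will be drawn from the uniform lottery $p_X=\one_X/|X|$. A \emph{ranking} is a strict linear order $\succ$ on the nonempty subsets of $C$. Its restriction to singletons is an order $Q$ on $C$. A utility scale $u\in\R^m$ gives $X$ the value
$$u(X)=p_X\cdot u=\frac1{|X|}\sum_{x\in X}u(x).$$
If these values are all distinct, they define a ranking $\succ_u$. Following the terminology of \citet{fishburn72}, we call it an \emph{even-chance} ranking.

\citet{meir16} sought to describe preferences under random tie-breaking by axioms on sets, with no reference to utilities. He treated stochastic dominance, which consists of the comparisons shared by all scales $u$ consistent with $Q$. Three classical axioms account for the comparisons that a single Plurality voter can face. For the remaining ones he extended the preference to multisets and added a duplication axiom.

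We ask the same question about expected utility itself. Which axioms say that a ranking is an even-chance ranking? With multisets, a short list does the job (Observation~\ref{ob:multi}). On sufficiently rich infinite domains there is a characterization by \citet{gms12}. We show that for subsets of a finite domain, no finite list of axioms of the usual logical form comes close.

\subsection{Axioms}
Every even-chance ranking satisfies the following axioms.

\begin{center}\small
\begin{tabular}{|l|p{5.1cm}|p{7.4cm}|}
\hline
Axiom & Name and reference & Definition\\
\hline\hline
\textbf{K} & Kelly \citep{kelly77} & $(\forall a\in X,b\in Y,\ a\succ b)\Rightarrow X\succ Y$\\
\hline
\textbf{G} & G\"ardenfors \citep{gardenfors76} & $(\forall b\in X,\ a\succ b)\Rightarrow\{a\}\succ\{a\}\cup X\succ X$\\
\hline
\textbf{R} & Responsiveness \citep{roth85} & $a\succ b\iff\{a\}\cup X\succ\{b\}\cup X$, for $a,b\notin X$\\
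\hline
\textbf{A} & Averaging \citep{fishburn72} & $X\succ Y\Rightarrow X\succ X\cup Y\succ Y$, for disjoint $X,Y$\\
\hline
\textbf{RI} & Restricted independence \citep{gms12} & $X\succ Y\iff X\cup Z\succ Y\cup Z$, for $|X|=|Y|$ and $Z$ disjoint from $X\cup Y$\\
\hline
\textbf{C}$_k$ & Cancellation, after \citet{kps59} and \citet{scott64} & $(X_1\succ Y_1,\ldots,X_k\succ Y_k)\Rightarrow\sum_jp_{X_j}\neq\sum_jp_{Y_j}$\\
\hline
\end{tabular}
\end{center}

By linear programming duality, the infinite sequence $\mathbf C_1,\mathbf C_2,\ldots$ characterizes even-chance rankings. To rule out finite lists we must say what counts as an axiom, and we adopt a generous definition.

\begin{definition}\label{def:axiom}
An \emph{axiom} is a first-order sentence whose variables range over alternatives and over nonempty subsets of $C$. Its atomic formulas have the form $X\succ Y$ or $B(z_1,\ldots,z_k)$. Each \emph{background relation} $B$ may be any relation among alternatives and sets that is determined by $m$ and $Q$.
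\end{definition}

Universal and existential quantifiers may alternate freely. Background relations can express membership, unions, the order $Q$, arithmetic on cardinalities, stochastic dominance, and identities such as the one in $\mathbf C_k$. They need not even be computable. The definition covers the table above and the whole language in which \citet{ge11} formalize twenty axioms from the literature on ranking sets. It does not allow quantifiers over functions or multisets.

\subsection{Contribution}
Throughout, a \emph{random utility} has independent standard normal coordinates. Since $\succ_u$ depends only on the direction of $u$, this amounts to a uniformly random direction. Let $\Phi$ be any finite list of axioms. We prove the following, for some $\delta=\delta(\Phi)>0$ and as $m\to\infty$.
\begin{enumerate}
\item For a random utility $u$, with probability $1-o(1)$ the ranking $\succ_u$ contains $2^{\delta m}$ disjoint pairs of consecutive sets, such that reversing any of them, in any combination, preserves the truth value of every axiom in $\Phi$ (Theorem~\ref{th:main}).
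\item \emph{Necessary axioms are far from sufficient.} If all even-chance rankings satisfy $\Phi$, then at least $2^{2^{\delta m}}$ rankings do, whereas only $2^{O(m^2)}$ rankings are even-chance (Proposition~\ref{pr:nec}).
\item \emph{Sufficient axioms almost never hold.} If only even-chance rankings satisfy $\Phi$, then the ranking of a random utility satisfies $\Phi$ with probability $o(1)$. So adding first-order richness or solvability conditions cannot help a typical agent. The same is true if $\Phi$ merely guarantees membership in some class of $2^{2^{o(m)}}$ rankings, such as expected utility with biased tie-breaking (Proposition~\ref{pr:suff}).
\end{enumerate}

The question whether finite numerical models admit finitely many axioms goes back to \citet{ss58}, who ruled out a \emph{universal} sentence for the measurement of differences. \citet[Chapter~21]{lkst90} survey later work, including Lindstr\"om's extension of that result to first-order sentences. For relations on all subsets of a finite set, the closest results we know concern comparative probability \citep{kps59,fishburn96,iimm23} and majorities \citep{mp26}. They exclude bounded cancellation schemes, universal sentences, and finite axiomatizations in propositional languages. \citet{mnw18} handle arbitrary set quantifiers for matroid representability, by a finite-state argument in a language without cardinality comparisons. These works rely on specially constructed structures. Our theorem allows all quantifier patterns and all background relations, and applies to almost every utility.

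An axiom can be evaluated by a constant-depth circuit with $2^{O(m)}$ gates \citep{immerman87}, and we prove the theorem for all such circuits. Lower bounds for linear feasibility are known: \citet{mr16} obtain $\exp(\Omega(m^{1/2d}))$ gates in dimension $m$ and depth $d$. That is less than the cost of a single set quantifier. We follow the method of random restrictions \citep{fss84,ajtai83,hastad86}, but we cannot fix comparisons independently, since they must remain consistent with $m$ real numbers. Instead we reveal the utility at finer and finer resolution. Section~\ref{sec:ties} shows that the comparisons left open at a suitable resolution are numerous and in general position. Section~\ref{sec:switch} shows that further refinement simplifies every gate.

\section{Near-Ties under a Random Utility}\label{sec:ties}
All asymptotics are for $m\to\infty$ with the other parameters fixed, and $\poly$ stands for $m^{O(1)}$, where the exponent may depend on those parameters.

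A \emph{comparison} is a pair of distinct nonempty sets, listed once and for all as $(X,Y)$ with $|X|\le|Y|$. Its vector is $v=m(p_X-p_Y)$, so $\|v\|_1\le2m$. The comparison is \emph{$r$-close} at $u$ if $|v\cdot u|\le r$.

Each $v$ is an integer vector multiplied by $m/(|X||Y|)\geq1/m$. Hence $k$ linearly independent comparison vectors have a $k\times k$ minor of absolute value at least $m^{-k}$. Let $w\in\R^m$ have independent coordinates with densities at most $1$. Conditioning on the coordinates outside the minor gives, for all real $y_1,\ldots,y_k$,
\begin{equation}\label{eq:ball}
\Pr\big(|v_j\cdot w-y_j|\le r\text{ for all }j\le k\big)\le(2mr)^k.
\end{equation}

\begin{definition}\label{def:spread}
A family $V$ of comparisons is \emph{$(t,\beta)$-spread} if:
\begin{itemize}
\item (I) every set occurring in $V$ has at least $m/4$ elements;
\item (II) no set occurs in two comparisons of $V$; and
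\item (III) the vectors of any $k\le2t$ distinct members satisfy $\|\sum_j\lambda_jv_j\|_1\ge\beta m\|\lambda\|_1$ for all $\lambda\in\R^k$.
\end{itemize}
\end{definition}

In the next lemma it is essential that the product $\eps t$ can be arbitrarily large.

\begin{lemma}\label{lem:spread}
For every $A\ge1$ there are an integer $t>A$ and $\beta\in(0,1]$ such that, with $\eps=A/t$, the comparisons that are $4^{-m}2^{\eps m}$-close at a random utility form a $(t,\beta)$-spread family with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $b_k=\binom{k}{\lfloor k/2\rfloor}2^{-k}$, so that $b_k\le1/2$ for $k\geq1$ and $b_k\to0$. By the Littlewood--Offord inequality of \citet{erdos45}, a linear form with at least $k$ nonzero coefficients vanishes on at most a fraction $b_k$ of the $0/1$ vectors. Choose $k_0\ge3$ with $4^{A+1}b_k\le7/8$ for all $k>k_0$. Then choose $t$ so large that $2^{\eps k_0}\le14/13$. Considering $k\le k_0$ and $k>k_0$ separately, we get
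\begin{equation}\label{eq:gap}
b_k2^{\eps k}\le\min\{13/16,\,4b_k\}\,2^{\eps k}\le7/8\qquad(1\le k\le2t).
\end{equation}
Put $r=4^{-m}2^{\eps m}$, and let ``close'' mean $r$-close. Given comparisons $(X_j,Y_j)$, $j\le k$, the \emph{pattern} of an alternative is the vector $(x_1,y_1,\ldots,x_k,y_k)\in\{0,1\}^{2k}$ recording which of these sets contain it. Each of the following three statements holds with probability $1-o(1)$.

\medskip\noindent\emph{(a) All close comparisons are regular.} Here $(X,Y)$ is \emph{regular} if $m/4\le|X|<|Y|$ and both $X\cap Y$ and $X\setminus Y$ are nonempty. There are $O(3.6^m)$ comparisons with $|X|<m/4$, and at most $2\cdot3^m$ nested or disjoint ones. Comparisons with $|X|=|Y|$ have at most $m3^m$ distinct vectors. By \eqref{eq:ball}, the probability that any of these is close is $O(m\,0.9^m2^{\eps m})=o(1)$.

The vector of a regular comparison takes exactly two positive values, the larger on $X\setminus Y$ and the smaller on $X\cap Y$, and exactly one negative value, on $Y\setminus X$. Thus distinct regular comparisons have non-proportional vectors.

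\medskip\noindent\emph{(b) Any $2t$ or fewer close comparisons have linearly independent vectors.} By (a), it suffices to exclude minimally dependent $k$-tuples of regular comparisons with $3\le k\le2t$. Such a tuple has rank $k-1$ and satisfies a relation $\sum_j\lambda_jv_j=0$ with all $\lambda_j\ne0$. Up to scale, $\lambda$ is determined by the sizes of the sets and the patterns of $k-1$ suitable alternatives. So there are $\poly$ choices for the sizes and $\lambda$. Once these are fixed, the pattern of every alternative must solve
$$\sum_{j\le k}\lambda_j\left(\frac{x_j}{|X_j|}-\frac{y_j}{|Y_j|}\right)=0.$$
Let $q$ be the fraction of $\{0,1\}^{2k}$ that solves this equation. Then $q\le b_k$. We also have $q\le13/64$. Indeed, for a uniform pattern the $k$ summands are independent, and each is uniform on four distinct values. The sum of the first two takes at least seven values, each with probability at least $1/16$. Given summands $4,\ldots,k$, at most four of these values can be completed to zero by the third summand, each with probability $1/4$. So $q\le\frac{13}{16}\cdot\frac14$.

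By \eqref{eq:ball} and \eqref{eq:gap}, the expected number of close tuples with these sizes and this $\lambda$ is at most
$$(q4^k)^m(2mr)^{k-1}\le\poly\,(4q2^{\eps k})^m\le\poly\,(7/8)^m.$$

\medskip\noindent\emph{(c) For a small constant $\gamma>0$, there are no $k\le2t$ distinct close comparisons for which all but $\gamma m$ alternatives have their patterns in a proper subspace of $\R^{2k}$.} Only the finitely many subspaces spanned by $0/1$ vectors matter. Fix a nonzero normal vector $\mu$ for each. Given a violation, discard every comparison for which both entries of $\mu$ vanish. Some number $j\ge1$ of comparisons remain, and the shortened $\mu$ has at least $j$ nonzero entries. The number of $j$-tuples in which all but $\gamma m$ alternatives have patterns orthogonal to $\mu$ is at most $4^{jm}2^{H(\gamma)m}b_j^{(1-\gamma)m}$, where $H$ is the binary entropy. By (b) we need only count linearly independent tuples. The expected number of close ones is at most
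$$\poly\,\big(2^{H(\gamma)}b_j^{-\gamma}\cdot b_j2^{\eps j}\big)^m,$$
which is $o(1)$ by \eqref{eq:gap} if $\gamma$ is small enough.

\medskip Now assume (a)--(c). Condition (I) follows from (a). Given $k\le2t$ close comparisons, call a pattern \emph{frequent} if at least $\gamma4^{-2t}m$ alternatives have it. The other patterns account for at most $\gamma m$ alternatives, so by (c) the frequent patterns contain a basis of $\R^{2k}$. For $k=2$ this shows that the four sets are distinct, which is (II). There are finitely many bases of $0/1$ vectors, so there is $\kappa=\kappa(t)\in(0,1]$ such that every $\mu\in\R^{2k}$ has $|\mu\cdot z|\ge\kappa\|\mu\|_1$ for some frequent $z$. Take $\mu=(\lambda_jm/|X_j|,\,-\lambda_jm/|Y_j|)_{j\le k}$. Then $\|\mu\|_1\ge\|\lambda\|_1$, and $\mu\cdot z$ is the entry of $\sum_j\lambda_jv_j$ at every alternative with pattern $z$. This gives (III) with $\beta=\kappa\gamma4^{-2t}$.
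\end{proof}

Near-ties are nevertheless plentiful. This is a second moment calculation of the kind used for number partitioning \citep{kklo86}.

\begin{lemma}\label{lem:many}
Fix $\alpha\in(0,1)$. With probability $1-o(1)$, at least $2^{\alpha m/2}$ comparisons are $4^{-m}2^{\alpha m}$-close at a random utility $u$.
\end{lemma}
\begin{proof}
There are $(\frac12-o(1))4^m$ regular comparisons. Put $\eta=4^{-m}2^{\alpha m}/(2m)$, and let $n$ count those with $|v\cdot u|\le\eta\|v\|_2$. They are close enough, since $\|v\|_2\le2m$. Each is counted with probability $(1-o(1))2\eta/\sqrt{2\pi}$, so $\E n=\Theta(2^{\alpha m}/m)$.

Let $\tau$ be the cosine of the angle between the vectors of two distinct regular comparisons. Both are counted with probability at most $(2\eta)^2/(2\pi\sqrt{1-\tau^2})$. The vectors are linearly independent, so by the Cauchy--Binet formula $1-\tau^2\ge m^{-4}(2m)^{-4}$. Moreover, $\tau$ is a function of the relative frequencies of the sixteen patterns. This function is continuous and equal to zero at the point where all frequencies are $1/16$. By Hoeffding's inequality, for every fixed $\zeta>0$ only an exponentially small fraction of the pairs have $|\tau|>\zeta$. So the average of $(1-\tau^2)^{-1/2}$ over all pairs is $1+o(1)$, and $\E n^2\le\E n+(1+o(1))(\E n)^2$. By Chebyshev's inequality, $n\geq\frac12\E n$ with probability $1-o(1)$.
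\end{proof}

\section{A Switching Lemma for Near-Ties}\label{sec:switch}
In this section $V$ is a $(t,\beta)$-spread family, and we identify its members with their vectors. Each $v\in V$ also serves as a Boolean variable that says which of its two sets is preferred. A \emph{literal} is a vector $\ell=\pm v$, and stands for the statement $\ell\cdot u>0$. A \emph{term} is a set of at most $t$ literals on distinct variables, read as a conjunction. Terms are \emph{disjoint} if they share no variable. A \emph{formula} is a set of terms, read as a disjunction.

We first show that a short random walk almost surely improves all literals of some term at once, provided that there are enough disjoint terms. Let $g=\sum_{l\le s}\xi_le_{i_l}$, where $e_i$ is the $i$th unit vector, and the signs $\xi_l\in\{\pm1\}$ and alternatives $i_l\in C$ are uniform and independent. The proof uses an exponential potential, as in vector balancing games \citep{spencer77}.

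\begin{lemma}\label{lem:steer}
Fix $t,\beta$ and $L\geq1$. For all large $m$ there are an even $s\le m$ and an integer $M\le\poly$ with the following property. Given any $M$ pairwise disjoint nonempty terms, with probability at least $1-m^{-L}$ one of them has $\ell\cdot g\ge1$ for all of its literals $\ell$.
\end{lemma}
\begin{proof}
Put $\alpha=\beta4^{-t}/32$ and $\theta=\beta/128$. Let $s=O(\log m)$ be the least even integer with $2te^{-16\theta^2s}\le m^{-L}$, and let $M=\lceil2m^{2t}\alpha^{-s}\rceil$.

Write each term $T$ as a list $(\ell_1,\ldots,\ell_t)$, repeating literals if needed, and put $T(i)=(\ell_1(i),\ldots,\ell_t(i))$. By (I), $T(i)\in[-4,4]^t$. Each $\ell_k$ equals $m(p_X-p_Y)$ for an ordered pair of sets. Keep a family $\mathcal T_0$ of at least $2\alpha^{-s}$ terms that agree on the list of these $2t$ set sizes. For each $i$, the vector $T(i)$ then takes at most $4^t$ values on $\mathcal T_0$.

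We reveal the steps of the walk one at a time. We maintain families $\mathcal T_0\supseteq\mathcal T_1\supseteq\cdots$ such that $|\mathcal T_l|\ge2\alpha^{l-s}$, and such that $S_l=\sum_{j\le l}\xi_jT(i_j)\in\R^t$ is the same for all $T\in\mathcal T_l$. Given the first $l<s$ steps, put
$$\Psi_l=\sum_{k\le t}e^{-\theta S_l(k)},\qquad\lambda_k=e^{-\theta S_l(k)}/\Psi_l.$$
Let $P_i$ be the set of values that $T(i)$ takes on at least a fraction $\alpha$ of $\mathcal T_l$. It is nonempty. When the next step $(\xi,i)$ is revealed, choose $x\in P_i$ maximizing $\xi\lambda\cdot x$, and let $\mathcal T_{l+1}=\{T\in\mathcal T_l:T(i)=x\}$.

Let $D_i=\max_{x\in P_i}\lambda\cdot x-\min_{x\in P_i}\lambda\cdot x$. For fixed $i$, the average over $\xi$ of the chosen value $\xi\lambda\cdot x$ is $D_i/2$. To bound $D_i$, draw $T,T'$ uniformly and independently from $\mathcal T_l$. Each of $T(i),T'(i)$ lies outside $P_i$ with probability at most $4^t\alpha=\beta/32$, and $|\lambda\cdot(T(i)-T'(i))|\le8$ always. Therefore
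$$\E_{T,T'}|\lambda\cdot(T(i)-T'(i))|\le D_i+\beta/2.$$
With probability at least $1/2$ we have $T\ne T'$. In that case the vector $i\mapsto\lambda\cdot(T(i)-T'(i))$ is a combination of at most $2t$ distinct members of $V$, with coefficients of total absolute value $2$. By (III), its mean absolute entry is at least $2\beta$. Averaging the last display over $i$ gives $\E_iD_i\ge\beta/2$. So the chosen $x$ satisfies $\E[\xi\lambda\cdot x]\ge\beta/4$.

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, conditionally on the first $l$ steps we have
$$\E\,\frac{\Psi_{l+1}}{\Psi_l}=\E\sum_{k\le t}\lambda_ke^{-\theta\xi x(k)}\le1-\frac{\theta\beta}4+16\theta^2=1-16\theta^2.$$
Thus $\E\Psi_s\le te^{-16\theta^2s}$, and $\Psi_s<1/2$ with probability at least $1-m^{-L}$. In that case every coordinate of $S_s$ is at least $1$. These coordinates are the numbers $\ell\cdot g$ for the literals of any $T\in\mathcal T_s$.
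\end{proof}

\begin{definition}
With $M$ as in Lemma~\ref{lem:steer}, a point $x\in\R^m$ is \emph{$r$-critical} for a formula $F$ if:
\begin{itemize}
\item no term of $F$ has $\ell\cdot x>r$ for all of its literals; and
\item $F$ has $M$ pairwise disjoint terms in which every literal satisfies $\ell\cdot x\ge-r$.
\end{itemize}
\end{definition}
In words, many unrelated terms are nearly true at $x$, and none is safely true. A formula containing the empty term has no critical points. If $x$ is $r$-critical and $|v\cdot(x-y)|\le r'$ for all $v\in V$, then $y$ is $(r+r')$-critical.

A \emph{noise vector} is a random $N\in\R^m$ with density $\varphi(y)=2^{-m}e^{-\|y\|_1}$.

\begin{lemma}\label{lem:critical}
For all large $m$, every formula $F$, every $x\in\R^m$ and every $r>0$, the point $x+m^2rN$ is $r$-critical for $F$ with probability at most $e^3m^{-L}$.
\end{lemma}
\begin{proof}
Let $S$ be the set of $y$ for which $x+m^2ry$ is $r$-critical, and let $b=\Pr(N\in S)$. Let $h,h'$ be independent walks of $s/2$ steps, each divided by $m$. Then $\|h\|_1,\|h'\|_1\le1$, and $h-h'$ is distributed as $g/m$.

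Fix $y\in S$, and apply Lemma~\ref{lem:steer} to the $M$ nearly true terms. With probability at least $1-m^{-L}$, all literals of one of them have value at least $-r+mr>r$ at the point $x+m^2r(y+h-h')$. Hence $\Pr(y+h-h'\in S)\le m^{-L}$.

A shift by $h$ or $h'$ changes $\varphi$ by a factor of at most $e$. In particular $\Pr(N+h\in S)\ge b/e$. By the Cauchy--Schwarz inequality, applied to $\Pr(N+h\in S\mid N)$,
\begin{align*}
(b/e)^2&\le\Pr(N+h\in S\text{ and }N+h'\in S)\\
&=\E_{h,h'}\int_S\varphi(y-h')\,\one_S(y+h-h')\,dy\ \le\ e\,b\,m^{-L}.\qedhere
\end{align*}
\end{proof}

This bound is only polynomially small, and we must handle exponentially many gates. We therefore apply it at many scales.

Fix integers $c,d\ge1$. Take $t,\beta,\eps$ from Lemma~\ref{lem:spread} with $A=4d(c+1)$, and then choose $L$ with $(L-1)\eps/(24d)\ge2t+c+1$. Put
$$J=\left\lfloor\frac{\eps m}{24d\log_2m}\right\rfloor,\qquad r_j=4^{-m}2^{\eps m}m^{-6j}\quad(0\le j\le2dJ),$$
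so that
\begin{equation}\label{eq:scales}
m^{-J}\le m\,2^{-\eps m/(24d)}\qquad\text{and}\qquad r_{2dJ}\ge4^{-m}2^{\eps m/2}.
\end{equation}
Fix a point $u_0$ whose $r_0$-close comparisons form a $(t,\beta)$-spread family $V$. With independent noise vectors $N_1,\ldots,N_{2dJ}$, define
$$u_j=u_{j-1}+m^2r_jN_j.$$
The \emph{restriction} $\rho_j$ leaves a variable $v\in V$ free if $|v\cdot u_j|\le r_j$, and otherwise fixes it according to the sign of $v\cdot u_j$. We write $F|\rho_j$ for the resulting Boolean function of the free variables.

Let $\mathcal E$ be the event that all coordinates of all the $N_j$ are at most $m^2$ in absolute value. It has probability $1-o(1)$. On $\mathcal E$, for large $m$, every comparison vector $v$ satisfies
\begin{equation}\label{eq:drift}
|v\cdot(u_k-u_j)|\le2m^5\sum_{i>j}r_i\le r_j/2\qquad(k>j).
\end{equation}
So on $\mathcal E$, a comparison that is not $r_j$-close at $u_j$ keeps its sign, and is not $r_k$-close at $u_k$ for any $k>j$. In particular $\rho_k$ extends $\rho_j$.

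\begin{lemma}[Switching lemma]\label{lem:switch}
Let $0\le j\le2(d-1)J$, and let $F$ be a formula determined by $u_0,\ldots,u_j$. The probability that $\mathcal E$ holds and $F|\rho_{j+2J}$ depends on $t$ or more variables is at most $\poly\,2^{-(c+1)m}$, uniformly in $u_0$, $j$ and $F$.
\end{lemma}
\begin{proof}
Condition on $u_0,\ldots,u_j$, and put $k=j+J$. For each term $Z$, let $F_Z=\{T\setminus Z:Z\subseteq T\in F\}$. By (II) there are at most $2^m$ literals, and hence at most $4^{tm}$ choices of $Z$.

\medskip\noindent\emph{The first $J$ steps avoid all critical points.} Suppose that $\mathcal E$ holds and $u_k$ is $r_k$-critical for $F_Z$. By \eqref{eq:drift}, $u_i$ is then $r_i$-critical for $F_Z$ for every $i$ with $j<i\le k$. By Lemma~\ref{lem:critical}, each of these $J$ events has probability at most $e^3m^{-L}\le m^{-(L-1)}$ given the earlier steps. So the probability that this happens for some $Z$ is at most
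$$4^{tm}m^{-(L-1)J}\le\poly\,2^{-(c+1)m},$$
by \eqref{eq:scales} and the choice of $L$.

\medskip\noindent\emph{If $u_k$ is $r_k$-critical for no $F_Z$, then $F|\rho_k$ depends on $\poly$ variables.} We use sunflowers, in the manner of \citet{razborov85}. Call a term of $F$ \emph{live} if $\rho_k$ makes none of its literals false, and call the set of its free literals its \emph{residue}. Then $F|\rho_k$ is the disjunction of the inclusion-minimal residues of live terms. Choose one live term for each minimal residue.

Suppose that $(t+1)M$ of the chosen terms form a sunflower, that is, as sets of literals any two of them have the same intersection $Z$. The petals $T\setminus Z$ share no literal, so each shares a variable with at most $t$ others. Thus $M$ of the petals are pairwise disjoint terms of $F_Z$, and all their literals satisfy $\ell\cdot u_k\ge-r_k$. Since $u_k$ is not critical, there is $T^*\in F$ with $T^*\supseteq Z$ such that $\rho_k$ makes all of $T^*\setminus Z$ true. Then $T^*$ is live, and its residue is contained in the residue of every term of the sunflower. This is impossible, because those residues are minimal and distinct.

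By \citet{er60}, any family of more than $i!\,(P-1)^i$ sets of size $i$ contains a sunflower with $P$ members. So at most $(t+1)!\,((t+1)M)^t$ terms were chosen, and they involve at most $D=\poly$ variables.

\medskip\noindent\emph{The last $J$ steps leave fewer than $t$ of these variables free.} Condition on $u_0,\ldots,u_k$, and suppose that $F|\rho_k$ depends on at most $D$ variables. Any $t$ of them are linearly independent, by (III). Condition also on all noise vectors other than $N_{k+1}$, whose coefficient is $m^2r_{k+1}=m^{-4}r_k$. By \eqref{eq:ball} and \eqref{eq:scales}, the probability that some $t$ of these variables are all $r_{k+J}$-close at $u_{k+J}$ is at most
$$D^t\left(2m^5m^{-6J}\right)^t\le\poly\,2^{-\eps tm/(4d)}=\poly\,2^{-(c+1)m}.$$
On $\mathcal E$, the function $F|\rho_{k+J}$ is a restriction of $F|\rho_k$, so it depends only on those of these variables that remain free.
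\end{proof}

\section{No Finite Characterization of Even-Chance Rankings}

\begin{definition}
Let $\succ$ be a ranking and $\Phi$ a list of axioms. A family $U$ of comparisons is \emph{invisible to $\Phi$} in $\succ$ if:
\begin{enumerate}
\item each member of $U$ consists of two non-singleton sets that are consecutive in $\succ$, and no set occurs in two members; and
\item reversing the pairs in any subfamily of $U$ yields a ranking that satisfies exactly the same axioms of $\Phi$ as $\succ$ does.
\end{enumerate}
\end{definition}
By the first condition, the reversals yield $2^{|U|}$ distinct rankings, all with the same order $Q$.

\begin{theorem}\label{th:main}
For every finite list $\Phi$ of axioms in the sense of Definition~\ref{def:axiom}, there is $\delta>0$ such that the following holds. If $u\in\R^m$ has independent standard normal coordinates, then with probability $1-o(1)$ some family of at least $2^{\delta m}$ comparisons is invisible to $\Phi$ in $\succ_u$.
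\end{theorem}
\begin{proof}
Once $m$ and $Q$ are fixed, so are the background relations. Replace every quantifier by a disjunction or conjunction over its range. This gives a circuit of AND, OR and NOT gates, with one input for each comparison and one output for each axiom, that evaluates $\Phi$ on all rankings extending $Q$. It has depth at most $d$ and at most $2^{cm}$ gates, where $c$ and $d$ depend only on $\Phi$. Use these $c,d$ in Section~\ref{sec:switch}.

Let $u_0$ be a random utility, define the $u_j$ from independent noise vectors as before, and put $u^*=u_{2dJ}$. Shifting a standard normal vector by $y$ changes its distribution by at most $\|y\|_2$ in total variation. Since $u^*-u_0$ is independent of $u_0$ and $\E\|u^*-u_0\|_2=o(1)$, the distribution of $u^*$ is within $o(1)$ of that of a random utility. It therefore suffices to prove the claim for $u^*$.

By Lemma~\ref{lem:spread}, with probability $1-o(1)$ the family $V$ of $r_0$-close comparisons at $u_0$ is $(t,\beta)$-spread. Fix such a $u_0$. Take the circuit for the order $Q$ of $u_0$, and fix all inputs outside $V$ according to $u_0$. On $\mathcal E$, these inputs agree with $\succ_{u^*}$, by \eqref{eq:drift}. By (I) they include all comparisons of singletons, so $u^*$ induces the same $Q$.

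We claim that with probability $1-o(1)$, the event $\mathcal E$ holds and for every $h\le d$, each gate of height at most $h$ depends on fewer than $t$ variables under $\rho_{2hJ}$. This is clear for inputs and constants, which have height $0$. Suppose it is true for $h-1$. Under $\rho_{2(h-1)J}$, an OR gate of height $h$ is a disjunction of functions of fewer than $t$ variables each. So it is given by a formula that is determined by $u_0,\ldots,u_{2(h-1)J}$. The same holds for the negation of an AND gate, and a NOT gate needs no argument. Lemma~\ref{lem:switch} bounds the probability that the claim first fails at a given gate while $\mathcal E$ holds. The sum over all gates is at most $\poly\,2^{-m}$, which proves the claim.

By Lemma~\ref{lem:many} with $\alpha=\eps/2$, and by \eqref{eq:scales}, with probability $1-o(1)$ at least $2^{\eps m/4}$ comparisons are $r_{2dJ}$-close at $u^*$. On $\mathcal E$ they all belong to $V$, and they are precisely the variables left free by $\rho_{2dJ}$. Delete the at most $t|\Phi|$ variables on which the restricted outputs depend, and let $U$ be the rest. Then $|U|\ge2^{\delta m}$ for $\delta=\eps/5$ and large $m$, and changing inputs in $U$ affects no output.

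By (I) and (II), the pairs in $U$ contain no singleton and share no set. Finally, if some $Z$ lay between the sets of a pair $(X,Y)\in U$, then the comparison of $X$ with $Z$ would also be $r_{2dJ}$-close at $u^*$. It would belong to $V$, contrary to (II). So the pairs are consecutive, and $U$ is invisible.
\end{proof}

To draw consequences we count rankings. By \citet{warren68}, $n$ polynomials of degree at most $D$ in $k\le n$ real variables realize at most $(4eDn/k)^k$ patterns of nonzero signs. There are fewer than $4^m$ comparisons, so there are $2^{O(m^2)}$ even-chance rankings.

\begin{proposition}\label{pr:nec}
Suppose that every even-chance ranking satisfies the finite list $\Phi$. Then for some $\delta>0$ and all large $m$, at least $2^{2^{\delta m}}$ rankings satisfy $\Phi$. One of them is not even-chance, and differs from an even-chance ranking only in the order of two consecutive sets. In particular, no finite list of axioms characterizes even-chance rankings.
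\end{proposition}
\begin{proof}
Take $u$ and $U$ from Theorem~\ref{th:main}. All $2^{|U|}$ rankings obtained by reversals satisfy $\Phi$, and by counting, one of them is not even-chance. Move from $\succ_u$ to it by reversing one pair at a time, and stop at the first ranking that is not even-chance.
\end{proof}

\begin{proposition}\label{pr:suff}
For each $m$, let $\mathcal K_m$ be a class of at most $2^{2^{o(m)}}$ rankings. Suppose that every ranking satisfying the finite list $\Phi$ belongs to $\mathcal K_m$. Then for a random utility $u$, the probability that $\succ_u$ satisfies $\Phi$ tends to $0$.
\end{proposition}
\begin{proof}
If $\succ_u$ satisfies $\Phi$ and has an invisible family of size at least $2^{\delta m}$, then $|\mathcal K_m|\ge2^{2^{\delta m}}$. This is false for large $m$. So $\succ_u$ can satisfy $\Phi$ only in the exceptional event of Theorem~\ref{th:main}.
\end{proof}

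We may take $\mathcal K_m$ to be the even-chance rankings. By Warren's bound, we may also take any model in which each comparison is decided by the sign of a fixed polynomial of degree at most $2^m$ in a common list of $2^{o(m)}$ real parameters. One example is tie-breaking with unknown weights $w(x)>0$, where $X$ is valued at $\sum_{x\in X}w(x)u(x)/\sum_{x\in X}w(x)$ \citep{gms18}. Another weights each outcome according to the size of $X$ and its rank in $X$. Both contain all even-chance rankings, so neither has a finite axiomatization.

We close with two observations on the limits of Theorem~\ref{th:main}. The first shows that $\delta$ has to depend on $\Phi$.

\begin{observation}
In an even-chance ranking, a family that is invisible to $\mathbf C_1,\ldots,\mathbf C_{2k}$ has at most $km^2(k+1)^{2m/k}$ members.
\end{observation}
\begin{proof}
A larger family contains $n>k(k+1)^{2m/k}$ pairs $X\succ Y$ with the same sizes $(|X|,|Y|)$. Since $\binom nk\ge(n/k)^k>(k+1)^{2m}$, two different collections of $k$ such pairs agree on both $\sum\one_X$ and $\sum\one_Y$. Remove the pairs they have in common, and reverse the remaining pairs of one collection. This violates $\mathbf C_j$ for some $j\le2k$.
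\end{proof}

The second shows that the obstacle disappears if the preference is extended to multisets, as in \citet{meir16}. It is a standard duality argument \citep{scott64}, and \citet{ksw14} give a general theory of average utility with repetitions. The first condition below is the case of equal multiplicities in Meir's duplication axiom.

\begin{observation}\label{ob:multi}
A ranking is even-chance if and only if it is the restriction to sets of a complete and transitive preference $\succeq$ on nonempty finite multisets such that:
\begin{enumerate}
\item multiplying all multiplicities by the same positive integer yields an indifferent multiset; and
\item if $|X|=|Y|$ and $a\in C$, then $X\succeq Y\iff X+\{a\}\succeq Y+\{a\}$.
\end{enumerate}
\end{observation}
\begin{proof}
Average utility satisfies both conditions. Conversely, suppose that the extension exists and the ranking is not even-chance. By Gordan's theorem over the rationals, there is a nonempty list $X_j\succ Y_j$, possibly with repetitions, such that $\sum_jp_{X_j}=\sum_jp_{Y_j}$. By the first condition, the multisets $X'_j=m!\,p_{X_j}$ and $Y'_j=m!\,p_{Y_j}$ satisfy $X'_j\succ Y'_j$. They all have size $m!$. Replacing one summand at a time and using the second condition, we get $\sum_jX'_j\succ\sum_jY'_j$. But these two multisets are equal.
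\end{proof}

\end{document}
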